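# Stability for Every Population and Long-Range Dependence in Buffered 1-Persistent CSMA/CA with Exponential Backoff and a Pause after Success

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper analyzes slotted 1-persistent CSMA/CA with Poisson inputs, unlimited buffers and exponential backoff without cut-off. One rule is added: collided packets are not retransmitted immediately after a successful transmission. No independence among the buffers is assumed. For mini-slot length $a$, retransmission factor $q$ and aggregate input rate $\hat\lambda$, we prove that the network is stable for every finite population and every division of the load if, and only if, $\hat\lambda<1/(1+a)$ and $q\ge 1-e^{-a\hat\lambda}$. Inside this region, let $\beta^*$ be the largest collision probability faced by a node that has long been silent. The mean delay is finite if $\beta^*<q^2$ and infinite if $\beta^*>q^2$. In the latter case the output is long-range dependent with Hurst parameter $(3-\log_q\beta^*)/2$. For equal input rates and any fixed load in the stable region, $\beta^*$ tends to $q$ as the population grows. Large networks are therefore stable, but their Hurst parameter approaches 1.

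## 1 Introduction

In 1-persistent Carrier Sense Multiple Access (1P-CSMA), a node sends a new Head-Of-Line (HOL) packet as soon as the channel is free. Collisions are usually resolved by exponential backoff: a packet that has collided $k$ times is sent with probability $q^k$ at each opportunity, where $0<q<1$. Two questions arise for a buffered network of $n$ nodes. For which $q$ does it carry its input, whatever $n$ is? For which $q$ is its mean delay finite?

Most answers rest on a decoupling assumption. Kleinrock and Tobagi [2] treated the attempts as a Poisson stream and found a maximum throughput below 0.54 for 1P-CSMA. Constant collision probabilities were assumed in [3] and [4] for saturated nodes, and were used in [5] and [6] to study the moments and tails of delay. Wong, Yin and Lee [1] modeled each buffer of a 1P-CSMA network as an independent queue with success probability $p$. They concluded that a stable throughput region survives as $n\to\infty$, and that bounded delay further requires $q>\sqrt{1-p}$.

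Much less has been proved about the coupled system. For an infinite population on the slotted ALOHA channel, binary exponential backoff is unstable [7], and so is every other backoff protocol [8]. For $n$ buffered nodes it is stable at small rates [9], but the best published guarantee that we know decays roughly as $n^{-3/4}$ [10]. It is unstable above rate $1/2$ for large $n$, whereas superlinear polynomial backoff is stable at all rates below 1 [11]. Ergodicity conditions for saturated nodes were obtained in [12] and [13].

This paper answers both questions without decoupling, for the protocol of [1] with one added rule. Collided packets skip the transmission opportunity that directly follows a success. We call this rule the *pause*. The freezing of backoff counters has the same effect in IEEE 802.11 [14]. With Poisson inputs and unlimited buffers, we obtain three results.

- Theorem 1 gives the exact set of pairs $(\hat\lambda,q)$ for which every finite network is stable. For $a\le1$, binary exponential backoff is stable up to the channel limit $1/(1+a)$. On the ALOHA channel it is stable up to rate $\ln2$, and any $q\ge1-1/e$ is stable at all rates below 1.
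- Theorem 2 shows that, in this region, $q>\sqrt{1-p}$ is the exact condition for finite mean delay, apart from the case of equality. Here $1-p$ must be computed in the network with one node deleted. The same quantity determines the Hurst parameter of the output.
- Theorem 3 shows that, for equal input rates, $1-p\to q$ as $n\to\infty$ at every fixed load in this region. Long-range dependence was measured on Ethernet in [15], and simulations in [16] linked it to backoff. In our model it provably arises from Poisson input.

The proofs rest on the fact that the backoff windows of all collided packets have exactly the same drift. The windows of any group of nodes therefore limit how often that group can block another node. A linear drift of the windows was used in [11] to prove instability, and channel capture was used there to prove the stability of polynomial backoff. Comparison with a network of fewer nodes is a standard device, applied to saturated backoff in [13]. Appendix 1 adapts the jamming argument of Aldous [7]. We do not settle the stability of the protocol without the pause.

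Section 2 defines the Markov chain, and section 3 derives its drifts. Section 4 determines the stable throughput and bounded delay regions. Section 5 treats large populations, and section 6 concludes.

## 2 Markov Chain of Slotted 1P-CSMA with a Pause

Node $j=1,\dots,n$ has an unlimited first-in first-out buffer fed by an independent Poisson process of rate $\lambda_j>0$, and $\hat\lambda=\sum_j\lambda_j$. Time is a sequence of *epochs*. An epoch is idle, a success or a collision according as zero, one or several packets are sent at its start. Its length is then $a$, $s$ or $b$, respectively, where $a,s,b>0$ are arbitrary. The channel of [1] has $s=b=1+a$, slotted ALOHA has $a=s=b=1$, and collision detection corresponds to $b<s$. We write
$$\rho=s\hat\lambda,\qquad r=1/q .$$

The *phase* $k_j$ of node $j$ is the number of collisions of its HOL packet, with $k_j=0$ for an empty node. A non-empty node is *fresh* if $k_j=0$ and *backlogged* otherwise. At the start of each epoch the nodes act independently as follows.

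- A fresh node transmits.
- A backlogged node transmits with probability $q^{k_j}$ if the previous epoch was idle or a collision.
- A backlogged node is silent if the previous epoch was a success.

A *round* consists of an idle or collision epoch, called its *opening epoch*, and the successes that directly follow. Backlogged nodes have one opportunity per round, at the end of the opening epoch. We call this instant the *access point*.

The state $x_m$ at the start of round $m$ records the type of the opening epoch, the queue lengths $Q_j$, and the phases, with an opening collision already counted. At this instant every node is empty or backlogged, and $(x_m)$ is a Markov chain. If the opening epoch has length $\omega$, the probability that some node transmits at the access point is
$$\beta(x)=1-\exp\Big(-\omega\sum_{j\text{ empty}}\lambda_j\Big)\prod_{j\text{ backlogged}}(1-q^{k_j}). \tag{1}$$
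Write $\beta_m=\beta(x_m)$ and $Q=\sum_jQ_j$.

Let $o$ be the state with empty buffers and an idle opening epoch. It is accessible from every state and can follow itself. A *cycle* runs from one visit to $o$ to the next. Let $\tau$ be the number of rounds until the next visit to $o$, and let $\Theta$ be the duration of a cycle. The network is **stable** if $E[\Theta]<\infty$. Every node then has throughput $\lambda_j$, and the chain converges to a unique stationary law $\pi$. We put $\bar\beta=\pi(\beta)$.

In a stable network, the packets of a cycle occupy the channel for a mean time $\rho E[\Theta]\le E[\Theta]-a$, by Wald's identity. Thus $\rho<1$ is necessary, and we assume it from now on.

Deleting node $j$ gives the *reduced network*, whose quantities carry the superscript $(j)$. As long as node $j$ is backlogged and silent, the other nodes evolve as this network. Deleting nodes can produce a state with an opening collision and no backlogged node. We allow such initial states. They cannot occur after round 0.

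## 3 Drift of Backoff Windows and Input Buffers

Define the *window* of node $j$ by
$$W_j=r^{\max(k_j,1)},\qquad Y=\max_jW_j .$$
An argument $(m)$ denotes the value at the start of round $m$. A quantity without an argument refers to the initial state $x$. Positive constants $C$ and $c$ may change from line to line but never depend on $x$. The same holds for constants in $O(\cdot)$, which may also depend on a fixed horizon $T$.

We drive the retransmissions by independent uniform variables $\xi_{j,m}$ on $[0,1]$. A backlogged node transmits in round $m$ when $\xi_{j,m}\le1/W_j(m)$. For a horizon $T$, let
$$\mathcal A_j=\{\xi_{j,m}\le1/W_j\text{ for some }m<T\}.$$
These events are independent, and $\Pr\{\mathcal A_j\}\le T/W_j$. Outside $\mathcal A_j$ the window $W_j$ is constant for $T$ rounds, and in all cases $W_j(T)\le r^TW_j$.

**Lemma 1.** In every state, $E_x|W_j(1)-W_j|\le r$ and
$$E_x[W_j(1)]-W_j=(r\beta(x)-1)\,\mathbf 1\{j\text{ is backlogged}\}. \tag{2}$$

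Proof: A node that is initially empty, or that succeeds at the access point, starts the next round empty or in phase 1. In both cases its window is $r$. Now let $j$ be backlogged, and let $\beta'$ be the probability that another node transmits at the access point. Then $\beta=\beta'+(1-\beta')/W_j$, and the drift is
$$\frac{\beta'(r-1)W_j-(1-\beta')(W_j-r)}{W_j}=r\beta-1 .$$
The window changes with probability at most $1/W_j$ and by at most $rW_j$. □

Let $S_m$ be the number of successes in round $m$. The next lemma expresses the capture effect.

**Lemma 2.** For all $x$, $T$ and $j$,
$$E_x[Q(T)]\le Q+CT-(1-\rho)E_x\sum_{m<T}S_m, \tag{3}$$
$$E_x[S_0+S_1]\ge c\,Q_j/W_j . \tag{4}$$
Inequality (3) also holds conditionally on all the $\xi_{j,m}$.

Proof: An opening epoch adds at most $\hat\lambda\max(a,b)$ packets on average. A success changes the total content by $\rho-1$ on average. Optional stopping after a bounded number of epochs, followed by Fatou's lemma, gives (3). This argument is unaffected by conditioning on the $\xi_{j,m}$.

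For (4), let $j$ be backlogged. With probability at least $c/W_j$, it transmits alone at the access point and every empty node receives a packet during that transmission. This suffices if $Q_j=1$. If there were no empty nodes, nobody can interrupt $j$, and it sends all its packets. Otherwise $j$ collides with the formerly empty nodes. Round 1 then starts with all nodes backlogged and $j$ in phase 1. With probability at least $q(1-q)^{n-1}$, node $j$ transmits alone and sends all its remaining packets. □

A node with a large window samples the reduced network.

**Lemma 3.** For fixed $T$ and $1\le\sigma\le2$,
$$E_x[W_j(T)^\sigma]-W_j^\sigma=W_j^{\sigma-1}\Big(E_x^{(j)}\sum_{m<T}(r^\sigma\beta_m-1)+O(1/W_j)\Big). \tag{5}$$
Also, $E_x\beta_m=E_x^{(j)}\beta_m+O(1/W_j)$ for $m<T$.

Proof: The claims are trivial for bounded $W_j$, so let $j$ be backlogged. Its first attempt occurs in round $m<T$ with probability $1/W_j+O(W_j^{-2})$. Given this, the attempt collides with probability $E_x^{(j)}\beta_m$. A collision multiplies $W_j^\sigma$ by $r^\sigma$, and a success leaves $W_j(T)=O(1)$. A collision followed by another attempt before round $T$ has probability $O(W_j^{-2})$. This proves (5). The last claim holds because the other nodes follow the reduced network outside $\mathcal A_j$. □

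We also need to combine drifts measured over different horizons.

**Lemma 4.** Let $f_m=f(x_m,x_{m+1})$ be integrable, with $E_xf_0\le C$ for all $x$. Suppose that each $x$ has a horizon $T(x)\le T_0$ with $E_x\sum_{m<T(x)}f_m\le-1$. Then, for all $x$ and $T$,
$$E_x\sum_{m<T}f_m\le CT_0+1-T/T_0 .$$

Proof: This is clear for $T\le T_0$. For larger $T$, use induction and the Markov property at $T(x)$. □

## 4 Stable Regions

We will show that the following condition describes the stable throughput region common to all populations.

**Stable Throughput Condition (STC):** *The input rate and the retransmission factor satisfy*
$$s\hat\lambda<1,\qquad q\ge1-e^{-a\hat\lambda}. \tag{6}$$

### 4.1 Stable Throughput Region

Call a network *subcritical* if there are $C,\delta>0$ such that
$$E_x\sum_{m<T}(r\beta_m-1)\le C-\delta T\qquad\text{for all }x\text{ and }T. \tag{7}$$
The uniformity in $x$ is essential, since the windows and queues can be of many different orders of magnitude.

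**Lemma 5.** Suppose that $n\ge1$ and all reduced networks are subcritical. Then the following hold.

(i) For some $\sigma>1$, we have $E_x[W_j(T)]\le W_j+CT^{1/\sigma}$ for all $x$, $j$ and $T$.

(ii) For some $\delta>0$ and every large $T$, there is $M$ such that $E_x[W_j(T)]\le W_j-\delta T$ whenever $W_j>M$.

(iii) There are $B,Q_0\ge1$, a number $T_1$ and a finite set $F$ with the following property. From every $x\notin F$, the function
$$U=\sum_jW_j+\Lambda,\qquad \Lambda=B\ln(1+Q/Q_0),$$
decreases by at least 1 in expectation over some horizon $T(x)\le T_1$. Moreover, $E_x[\Lambda(T)]\le\Lambda+B\ln(1+CT)$ for all $x$ and $T$.

(iv) The network is stable, $E_x[\tau]\le CU(x)$, and $\pi(\ln(1+Q))<\infty$.

Proof: (i) Choose $T_0$ so that the left side of (7) is at most $-2$ at $T=T_0$ in every reduced network. Choose $\sigma\in(1,2]$ with $(r^\sigma-r)T_0\le1$. By (5),
$$E_x[W_j(T_0)^\sigma]\le W_j^\sigma-W_j^{\sigma-1}+C. \tag{8}$$
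Iteration and Jensen's inequality give $E_x[W_j(kT_0)]\le W_j+(Ck)^{1/\sigma}$. By Lemma 1, fewer than $T_0$ further rounds add at most $rT_0$.

(ii) This follows from (5) with $\sigma=1$, and (7).

(iii) By (i) and (ii), there are $T_1\ge2$ and $M$ such that $\sum_jW_j$ has drift at most $-2$ over $T_1$ rounds whenever $Y>M$. If $Y\le M$, then (3) and (4), applied to the longest queue, give
$$E_x[Q(2)]\le(1-\eta)Q+C$$
for some $\eta>0$. By Jensen's inequality,
$$E_x[\Lambda(T)]-\Lambda\le B\ln\frac{Q_0+E_x[Q(T)]}{Q_0+Q}\le B\ln(1+CT/Q_0). \tag{9}$$
Put $B=2(2rn+1)/\eta$. Then take $Q_0$ so large that the right side of (9) is at most 1 at $T=T_1$. This settles the case $Y>M$.

If $Y\le M$ and $Q$ is large, then over two rounds $\Lambda$ has drift at most $-B\eta/2$, while $\sum_jW_j$ has drift at most $2rn$. Only finitely many states remain.

(iv) Sample $U$ at the horizons $T(x)$, as in the state-dependent Foster criterion [17]. The mean hitting time of $F$ is then at most $T_1U(x)$. The set $F$ is finite, $E_x[U(1)]<\infty$, and $o$ is accessible from $F$. Hence $E_x[\tau]\le CU(x)$.

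By (3), the stationary mean of $S_0$ is finite, so $E[\Theta]<\infty$. Now (4) gives $\pi(Q_j/W_j)<\infty$, and summing (8) over time gives $\pi(W_j^{\sigma-1})<\infty$. Finally, $\ln(1+Q_j)\le\ln W_j+Q_j/W_j$. □

The next lemma is the central step. It shows that no finite group of nodes, however large, can occupy a fraction $q$ of the access points.

**Lemma 6.** Every network with $\rho<1$ and $1-e^{-a\hat\lambda}<q$ is subcritical.

Proof: We use induction on $n$. For $n=0$ we have $\beta=0$. A single node retransmits at most once, and its opening epochs after round 0 are idle. Hence $E_x\sum_{m<T}\beta_m\le2+T(1-e^{-a\hat\lambda})$, which gives (7).

Let $n\ge2$. The reduced networks are subcritical, so Lemma 5 applies. By Lemma 3, there are $T_0$ and $M$ such that
$$E_x\sum_{m<T_0}(r\beta_m-1)\le-1\qquad\text{whenever }Y>M. \tag{10}$$
By Lemma 4, it suffices to find one horizon that does the same for all states with $Y\le M$. For such a state put
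$$\Sigma=E_x\sum_{m<T}(r\beta_m-1),\qquad J=E_x\,\#\{m<T:\ Y(m)\le M\}.$$
We bound $\Sigma$ in two ways.

First apply Lemma 4 to $f_m=r\beta_m-1-r\,\mathbf 1\{Y(m)\le M\}$. Use horizon 1 when $Y\le M$ and horizon $T_0$ otherwise. This gives
$$\Sigma\le C-T/T_0+rJ. \tag{11}$$

Second, define the excess drift of the largest window,
$$g(x)=E_x[Y(1)]-Y-(r\beta(x)-1).$$
If some node is backlogged, choose a backlogged $j$ with $W_j=Y$. By (2),
$$g(x)=E_x[Y(1)-W_j(1)]\ge0. \tag{12}$$
Also $g(o)=1-r(1-e^{-a\hat\lambda})>0$. Thus $g(x_m)\ge0$ for $m\ge1$, and $g(x_0)\ge-r$.

From any state with $Y\le M$, there is probability at least $c$ that all nodes transmit at each of the next two access points. Afterwards all phases are at least 2 and $Y\le r^2M$. With probability at least $c$, the node $j$ chosen in (12) then transmits alone. Its window falls to $r$, while another window is at least $r^2$. Hence $E_x[g(x_2)]\ge\eta$ for a constant $\eta>0$, whatever the queue lengths are. Summing the definition of $g$ and using Lemma 5(i), we obtain
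$$\Sigma\le E_x[Y(T)]+r-\eta(J-2)\le CT^{1/\sigma}-\eta J. \tag{13}$$

Adding $\eta$ times (11) to $r$ times (13) eliminates $J$:
$$(\eta+r)\Sigma\le CT^{1/\sigma}-\eta T/T_0 .$$
Thus $\Sigma\le-1$ for a sufficiently large $T$. □

For the converse, and for the delay, we need a lower bound on the time spent in deep phases. Fix $j$. Let $\mathcal E_k$ be the set of states in which the opening epoch is idle, node $j$ is in phase $k$, and all other nodes are empty. Let $v_k$ be the mean number of visits to $\mathcal E_k$ in a cycle.

**Lemma 7.** If $n\ge2$ and the network without node $j$ is stable, then
$$v_k\ge(r\bar\beta^{(j)})^k e^{-o(k)}\qquad(k\to\infty).$$

Proof: Start in $\mathcal E_k$. The other nodes follow the reduced network from its empty state until an independent geometric time with mean $r^k$, when $j$ transmits. Since the reduced chain is ergodic, the mean number of visits to $\mathcal E_k$ up to that time is at least $cr^k$.

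As $k\to\infty$, the reduced state at that time converges in law to $\pi^{(j)}$. The attempt therefore collides with probability $\bar\beta^{(j)}+o(1)$, and the laws of the reduced state after the collision are tight. With probability tending to 1, the reduced network then empties before $j$ transmits again.

Thus $\mathcal E_{k+1}$ is reached before $o$ with probability at least $\bar\beta^{(j)}-o(1)$, regardless of $Q_j$. Each $\mathcal E_k$ can be reached within a cycle, so multiplying these probabilities proves the lemma. □

**Theorem 1.** For exponential backoff with the pause, fix $q$ and $\hat\lambda$. All finite networks with aggregate Poisson input rate $\hat\lambda$ are stable if, and only if, the STC holds.

Proof: Under the STC, every reduced network has aggregate rate strictly below $\hat\lambda$, so it is subcritical by Lemma 6. Lemma 5 then gives stability.

The necessity of $s\hat\lambda<1$ was shown in section 2. If $q<1-e^{-a\hat\lambda}$, take two nodes with $\lambda_1$ so close to $\hat\lambda$ that $\bar\beta^{(2)}=1-e^{-a\lambda_1}>q$. Lemma 7 gives $E_o[\tau]\ge\sum_kv_k=\infty$. Each round lasts at least $\min(a,b)$, so this network is unstable. □

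On the channel of [1], the stable throughput region common to all populations is therefore
$$R_T=[\,1-e^{-a\hat\lambda},\,1),\qquad \hat\lambda<\frac1{1+a}. \tag{14}$$

### 4.2 Bounded Delay Region

Assume the STC and $n\ge2$. Define
$$\beta^*=\max_j\bar\beta^{(j)},\qquad \gamma=\log_q\beta^*-1. \tag{15}$$
Lemma 6 gives $0<\beta^*<q$, so $0<\gamma<\infty$. In the stationary network, let $D$ be the delay of a typical packet. Let $N_{in}(t)$ and $N_{out}(t)$ count the arrivals and departures in the time interval $(0,t]$.

**Theorem 2.** For exponential backoff with the pause, $n\ge2$ and the STC, the following hold.

(a) The mean delay is finite if $\beta^*<q^2$ and infinite if $\beta^*>q^2$.

(b) If $\beta^*\ge q^2$, then $\Pr\{D>t\}=t^{-\gamma+o(1)}$.

(c) In all cases $\operatorname{Var}N_{out}(t)=t^{2H+o(1)}$, with Hurst parameter
$$H=1-\tfrac12\min(\gamma,1).$$

Proof: *Lower bounds.* Let $j$ attain the maximum in (15). Let $k$ be the least integer with $r^k\ge1+t/\min(a,b)$, which bounds the number of access points in $(0,t]$. By Lemma 7, $v_k\ge t^{-\gamma-o(1)}$.

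With stationary probability at least $cv_k$, time 0 lies in the opening epoch of a round in $\mathcal E_k$ and the other nodes are still empty. Node $j$ then stays silent throughout $(0,t]$ with probability at least $c$. Poisson arrivals see time averages, so
$$\Pr\{D>t\}\ge t^{-\gamma-o(1)}. \tag{16}$$

On the same event, $N_{out}(t)$ is at most the number of arrivals at the other nodes. With conditional probability tending to 1, this is at most $(\hat\lambda-\lambda_j/2)t$. Since $E[N_{out}(t)]=\hat\lambda t$, the variance is at least $t^{2-\gamma-o(1)}$. It is also at least $ct$ for large $t$, because $N_{out}(t)-N_{in}(t)$ is tight and $N_{in}(t)$ obeys the central limit theorem.

*Moments of the windows.* Fix $0<\theta\le1$ with $\theta<\gamma$. We show that $\pi(Y^\theta)<\infty$. Write $\Delta$ for a change over $T$ rounds.

Lemma 5 applies to each reduced network and supplies $U^{(j)}$ and $\Lambda^{(j)}$. We may use common values of $\delta$ and $T_1$. Fix
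$$A\ge\max(r^2T_1+1,\ 2nr^2/\delta).$$
In the network without $j$, consider
$$f_m=r^{1+\theta}\beta_m-1+A\big(U^{(j)}(m+1)-U^{(j)}(m)\big).$$
Outside the finite set of Lemma 5(iii), its sum over the horizon $T(x)$ has mean at most $-1$. Inside that set, its sum over $T$ rounds has mean at most $(r^{1+\theta}\bar\beta^{(j)}-1)T+o(T)$, which tends to $-\infty$. By Lemma 4, for all large $T$ and all $x$,
$$E_x^{(j)}\Big[\sum_{m<T}(r^{1+\theta}\beta_m-1)+A\,\Delta U^{(j)}\Big]\le-1. \tag{17}$$

Take $T$ large, and then take $M>r$ so that Lemma 5(ii) holds in the full network and in all reduced networks. Define
$$V=\sum_jW_j^{1+\theta}+A\sum_{j<i}\min\big(W_j^\theta W_i,\,W_jW_i^\theta\big)+A\sum_jW_j^\theta\Lambda^{(j)}.$$
Label the nodes so that $W_1\ge W_2\ge\cdots$ in the initial state, and put $\ell=1+\ln(1+Q)$. We claim that
$$E_x[\Delta V]\le\sum_{j:\,W_j>M}W_j^\theta c_j+O(\ell), \tag{18}$$
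where
$$c_j=E_x^{(j)}\Big[\sum_{m<T}(r^{1+\theta}\beta_m-1)+A\sum_{i>j}\Delta W_i+A\,\Delta\Lambda^{(j)}\Big].$$

The first sum in $V$ is handled by (5).

In the second sum, the minimum for $j<i$ initially equals $W_j^\theta W_i$. Its change is therefore at most
$$W_j^\theta\Delta W_i+W_i\,\Delta(W_j^\theta)+\Delta(W_j^\theta)\,\Delta W_i .$$
If $W_j\le M$, this is $O(1)$. Otherwise the middle term has nonpositive mean, by Lemma 5(ii) and Jensen's inequality. The last term is $O(W_j^\theta W_i)$ and vanishes outside $\mathcal A_i\cap\mathcal A_j$, so its mean is $O(1)$. For the same reason, replacing $E_x$ by $E_x^{(j)}$ in the first term costs $O(1)$.

In the third sum, the change is
$$W_j^\theta\Delta\Lambda^{(j)}+\Delta(W_j^\theta)\,\Lambda^{(j)}(T).$$
By the conditional form of (3) and Jensen's inequality, $\Lambda^{(j)}(T)$ has mean $O(\ell)$ in both networks, even given $\mathcal A_j$. Hence the second term has mean $O(\ell)$, as does the first if $W_j\le M$. If $W_j>M$, replacing $E_x$ by $E_x^{(j)}$ in the first term costs $O(\ell)$. This proves (18).

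If only $W_1$ exceeds $M$, then $c_1\le-1$ by (17). If $W_2$ also exceeds $M$, Lemma 5 gives
$$c_1\le r^2T-A\delta T+CAT^{1/\sigma},\qquad c_j\le r^2T+CAT^{1/\sigma}\quad(j\ge2),$$
where $C$ and $\sigma>1$ do not depend on $T$. By the choice of $A$, the sum in (18) is again at most $-W_1^\theta$, provided that $T$ was taken large enough. In every state, therefore,
$$E_x[\Delta V]\le-Y^\theta+O(\ell).$$
Sum this inequality over multiples of $T$, starting from $o$. Since $E_o[\ell(x_m)]\le\pi(\ell)/\pi(o)<\infty$, Fatou's lemma gives $\pi(Y^\theta)<\infty$.

*Upper bounds.* By Lemma 5(iv), $E_x[\tau^\theta]\le CU(x)^\theta$, which is now $\pi$-integrable. The cycle formula
$$E_\pi[\tau^\theta]=\frac{E_o\sum_{m<\tau}(\tau-m)^\theta}{E_o[\tau]}$$
gives $E_o[\tau^{1+\theta}]<\infty$.

Counting arrivals from the start of a cycle, we have $\Theta\le\max(a,b)\tau+sN_{in}(\Theta)$. Hence
$$\frac{1-\rho}2\,\Theta\le\max(a,b)\,\tau+\sup_{t\ge0}\Big(sN_{in}(t)-\frac{1+\rho}2t\Big).$$
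The supremum has an exponential tail, so $E[\Theta^{1+\theta}]<\infty$.

A cycle contains at most $\Theta/s$ packets, each with delay at most $\Theta$. Thus $D$ and the time-stationary total content both have finite moments of order $\theta$. Together with (16), this proves (a) and (b).

Finally, $|N_{out}(t)-N_{in}(t)|$ is at most the sum of the total contents at times 0 and $t$. It is also at most $N_{in}(t)+t/s+1$, which is $O(t)$ apart from a Poisson large deviation. Its second moment is therefore $O(t^{2-\theta})$. Hence $\operatorname{Var}N_{out}(t)=O(t^{2-\theta})$, which proves (c). □

Part (a) is the condition $q>\sqrt{1-p}$ of [1], with $1-p=\beta^*$. For two nodes,
$$\beta^*=1-e^{-a\max(\lambda_1,\lambda_2)}.$$
For more nodes we have no closed form for $\beta^*$, and we do not decide the mean delay when $\beta^*=q^2$. The limit of $\beta^*$ for large populations is determined next.

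## 5 Analysis of Large Populations

Let $Z$ be the number of empty nodes at the start of a round. Let $F_m$ be the number of nodes that enter phase 1 between $x_m$ and $x_{m+1}$. Let $R_m$ indicate that a backlogged node succeeds at the access point of round $m$. Then
$$Z(m+1)=Z(m)+R_m-F_m. \tag{19}$$

As long as a fixed fraction of the nodes is empty, they act like an infinite population and eventually jam the channel. This leads to the following lemma, which is proved in Appendix 1.

**Lemma 8.** Fix $q$ and $\hat\lambda$ satisfying the STC, and fix $\varepsilon>0$. Consider $n$ nodes with equal rates whose sum lies in $[\hat\lambda/2,\hat\lambda]$. There is $c>0$, independent of $n$, such that $\pi(Z>2\varepsilon n)\le e^{-cn}$ for all large $n$.

**Theorem 3.** For exponential backoff with the pause, fix $q$ and $\hat\lambda>0$ satisfying the STC, and let $\lambda_j=\hat\lambda/n$. As $n\to\infty$, the following hold.

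(a) We have $\beta^*\to q$. Hence $\gamma\to0$, $H\to1$, and the mean delay is infinite for all large $n$.

(b) The fractions of time that the channel spends idle and in collision tend respectively to
$$\frac{(1-\rho)(1-q)a}{(1-q)a+qb}\qquad\text{and}\qquad\frac{(1-\rho)qb}{(1-q)a+qb}. \tag{20}$$

(c) The mean number of packets in a maximal run of consecutive successes tends to infinity.

Proof: An integrable increment of a stationary sequence has mean zero. Summing (2) over $j$ therefore gives $\pi\big((r\beta-1)(n-Z)\big)=0$, and so
$$|r\bar\beta-1|\le r\,\pi(Z)/n .$$
The right side tends to 0 by Lemma 8, so $\bar\beta\to q$. The same argument applies to the reduced network. With Theorem 2, this proves (a).

Successes occupy exactly a fraction $\rho$ of the time. The stationary mean length of a round is therefore at most $\max(a,b)/(1-\rho)$.

We next show that a success at the access point has probability tending to 0. For fresh nodes this probability is at most $\hat\lambda\max(a,b)\pi(Z)/n$. For backlogged nodes it is $E_\pi[R_0]=E_\pi[F_0]$, by (19).

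At most one of the nodes counted by $F_0$ was initially backlogged, and it can enter phase 1 only together with an initially empty node. Hence $F_0$ is at most twice the number of arrivals during the round at initially empty nodes. Also $F_0\le n$. Thus
$$E_\pi[F_0]\le n\,\pi(Z>2\varepsilon n)+\frac{4\varepsilon\hat\lambda\max(a,b)}{1-\rho}.$$
Letting $n\to\infty$ and then $\varepsilon\to0$ shows that $\Pr_\pi\{S_0\ge1\}\to0$.

It follows that an opening epoch is a collision with probability tending to $q$, and idle with probability tending to $1-q$. Opening epochs fill a fraction $1-\rho$ of the time, which gives (b). Finally, $E_\pi[S_0]\ge\hat\lambda\min(a,b)$, so $E_\pi[S_0\mid S_0\ge1]\to\infty$. □

The decoupled model predicts a limiting collision probability $q$ for saturated nodes [4]. Theorem 3 shows that the buffered network with the pause approaches this value at every stable load covered by (6), however light. For $a=0.1$, $s=b=1.1$, $q=1/2$ and $\hat\lambda=0.3$, collisions occupy about 61% of the time in the limit. The proof gives no practical bound on the population needed to observe this behavior, and that population may be very large at light loads.

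## 6 Conclusion

We have studied buffered 1-persistent CSMA/CA with Poisson inputs, exponential backoff and a pause after each success, without a decoupling assumption. The stable throughput region common to all populations is given exactly by (6), and it extends to the channel limit. Within it, the collision probability faced by a silent node determines the Hurst parameter of the output. It also determines whether the mean delay is finite, except in one boundary case. For equal rates this probability approaches $q$ as the population grows. The stable throughput region thus survives in large networks, while the bounded delay region does not.

Without the pause, a long capture enlarges the windows of all the other nodes, and identity (2) no longer holds from round to round. A stability proof for that protocol would also have to control this feedback between queues and windows.

## Appendix 1. Proof of Lemma 8

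In this appendix, constants do not depend on $n$.

While $Z\ge\varepsilon n$, the number of empty nodes that receive a packet in the opening epoch is binomial, with mean bounded away from 0. If at least two of them do, they all enter phase 1. Hence, for every fixed $h$ and all large $n$, we have $F_m\ge h$ with conditional probability at least some $p_h>0$. Put $u=\min(p_1,1/100)$.

Let $H_i$ be the number of nodes in phases $1,\dots,i$, and define
$$G=\sum_{j\text{ backlogged}}q^{k_j}=(1-q)\sum_{i\ge1}q^iH_i. \tag{21}$$
Call a round *loud* if it starts with $Z\ge\varepsilon n$ and $G\ge4\ln(1/u)$. The probability that at most one backlogged node transmits is at most $e^{1-G/2}$. Conditionally on the past, a loud round therefore satisfies
$$\Pr\{F_m\ge1\}\ge u,\qquad\Pr\{R_m=1\}\le eu^2. \tag{22}$$

*Trials.* Let $L$ be a large constant integer. A trial starts in any state with $Z\ge\varepsilon n$. It is abandoned after one round unless at least $r^{2L}$ nodes enter phase 1 in that round. If they do, we number the following rounds from 0.

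For each level $i\ge L$ put
$$d_i=\lfloor r^i/100\rfloor,\qquad h_i=\lceil ud_i\rceil,\qquad\tilde H_i=\min(H_i,h_i).$$
At the start of each round, mark $\tilde H_i$ of the nodes in phases $1,\dots,i$. The *loss* $X_{i,m}$ is $R_m$ plus the number of marked nodes that move to phase $i+1$. Then
$$\tilde H_i(m+1)\ge\min\big(h_i,\ \tilde H_i(m)-X_{i,m}+F_m\big). \tag{23}$$
If $R_m=1$, the loss equals 1. Otherwise it is at most the number of marked phase-$i$ nodes that transmit. So in a loud round, conditionally on the past and for large $L$,
$$E[e^{X_{i,m}}]\le\exp\big((e-1)q^ih_i\big)+e^2u^2\le e^{u/8}. \tag{24}$$

For level $i$, divide the rounds into consecutive intervals of length $d_i$, and consider those that start before round $r^{3i}$. Such an interval is *irregular* if either of the following occurs:

- its loud rounds have total loss above $ud_i/4$;
- all its rounds are loud and their total $\sum F_m$ is below $ud_i/2$.

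By (22), (24) and Chernoff's bound, each event has probability at most $e^{-ud_i/8}$. For large $L$, the probability of any irregular interval is at most
$$\sum_{i\ge L}2r^{3i}e^{-ud_i/8}\le\frac12 .$$
The trial ends when an irregular interval is first detected or when $Z<\varepsilon n$.

*All rounds of a continuing trial are loud.* We use induction on $m$. Suppose that the earlier rounds were loud, and consider a level $i$ with $m\le r^{3i}$.

Until $\tilde H_i$ reaches $h_i$, it gains at least $ud_i/4$ in each complete interval, by (23). It therefore reaches $h_i$ within $5d_i\le r^i$ rounds. If $i<2L$, it already equals $h_i$ at round 0.

Once $\tilde H_i$ has reached $h_i$, consider the rounds since it last had this value. They form complete intervals, which have positive net gain, and at most two partial intervals. Hence
$$H_i(m)\ge h_i-ud_i/2\ge ur^i/300. \tag{25}$$

Let $I$ be the largest integer with $r^I\le\max(m,r^{2L})$. Each of the $L$ levels $I-L\le i<I$ satisfies $m\le r^{3i}$ and has reached $h_i$ by round $m$. Thus (21) and (25) give
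$$G(m)\ge(1-q)Lu/300\ge4\ln(1/u)$$
for large $L$. This completes the induction.

*The number of empty nodes falls.* Let $m$ be any time up to and including the end of the trial, and take $i=I-L$. Every interval of this level that was completed before time $m$ lowered $Z$ by at least $ud_i/4$, by (19). At most $d_i$ rounds remain, and each raises $Z$ by at most 1. Since $d_i\le\max(m,r^{2L})r^{-L}/100$, for large $L$ we obtain
$$Z(m)-Z(0)\le-um/4+2d_i\le r^L-um/8 .$$
A trial therefore lasts at most $Cn$ rounds and never raises $Z$ by more than $C$. Whatever its initial state, it ends with $Z<\varepsilon n$ with probability at least a constant $p>0$.

Every excursion of $Z$ into $[\varepsilon n,n]$ starts below $\varepsilon n+1$ and is a succession of trials. To exceed $2\varepsilon n$, it must contain at least $cn$ trials. The mean number of its rounds with $Z>2\varepsilon n$ is thus at most $Cn(1-p)^{cn}$. At most one excursion starts in each round, so the ergodic theorem gives the same bound for $\pi(Z>2\varepsilon n)$. □
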